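# The Price of Forgetting in Randomized Gossip with Controlled Noise Insertion

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanzely et al. protect the inputs of randomized gossip with decaying noise, and show that sufficiently fast decay leaves their guaranteed convergence rate intact. We determine what this noise hides from an observer who arrives late and then sees the whole network. On every connected graph with at least three nodes, and whenever at least one node keeps inserting noise, the almost sure decay rates of the error and of the leakage add up to the Lyapunov exponent of noiseless gossip. No protocol whose iterates are unbiased for those of standard gossip achieves a larger sum. The network forgets everything but the average exactly when the noise increases the worst-case error by an unbounded factor. A single suitably tuned node can make the whole network forget in polynomially many iterations.

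## 1 Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge3$ nodes, $m$ edges, degrees $d_i$ and algebraic connectivity $\alpha$. Node $i$ holds a private number $c_i$. The average consensus problem asks the nodes to compute $\bar c=\frac1n\sum_i c_i$ by communicating along edges. Standard randomized gossip [2] repeatedly samples an edge and averages the values at its endpoints.

Hanzely, Konečný, Loizou, Richtárik and Grishchenko [1] let each node perturb its messages with Gaussian noise. Node $i$ later withdraws this noise, and shrinks it by a factor $\phi_i$ at each of its exchanges. They prove that the usual mean-square guarantee, with rate $\rho=1-\alpha/(2m)$, survives if

$$\phi_i^2<1-\frac{\alpha}{2d_i}\qquad\text{for all }i.\tag{1}$$

They leave the resulting protection unquantified.

We ask how much protection can be obtained at a given speed against an intruder who gains access at iteration $k$. Early noise has by then spread through the network, so one may hope that for large $k$ the intruder learns only $\bar c$. When this happens, we say that the network *forgets* its inputs.

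### 1.1 Related Work on Privacy and Forgetting

Self-cancelling noise was introduced for synchronous consensus in [3, 4]. The analyses in [4, 6] concern curious nodes that participate from the start. Exact consensus cannot be differentially private against an eavesdropper who hears every message [5].

The closest threat models are those of Liu et al. [7] and Sabater et al. [8], who protect the network state released after a dedicated masking phase of finite length. Privacy of a captured state goes back to pan-privacy [9]. Hiding a difference of inputs in later noise is the idea of amplification by iteration [10], and we use it for our upper bounds. To our knowledge, no earlier work determines the forgetting threshold or rate of gossip with decaying noise.

Mathematically, our main theorem is related to the collapse of Kalman covariances onto the unstable and neutral Lyapunov directions [11, 12]. The analysis in [11] assumes invertible dynamics and observability conditions. Gossip matrices are singular, and we must prove the required observability. Our treatment of the critical case is in the spirit of Bougerol and Picard [13]. The general lower bound applies a standard Hellinger inequality [14].

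### 1.2 Main Contributions

We find the exact almost sure decay rates of error and leakage for the algorithm of [1], with arbitrary node-dependent parameters and at least one noisy node. We also find the exact number of directions in which leakage persists forever, including at the threshold (Theorem 2). Given the sequence of sampled edges, tapping one link yields the same rates as capturing the whole network.

The resulting trade-off is optimal among protocols that are unbiased for standard gossip (Theorem 3). For worst-case inputs, hiding the sequence of edges does not move the threshold (Theorem 4). Finally, we give iteration complexity bounds, including a polynomial bound when only one node inserts noise (Theorem 5).

All guarantees concern late observers. They do not address a neighbour who listens from the start.

## 2 Technical Preliminaries

**Standard Gossip.** Let $\chi_i$ be the $i$th coordinate vector, $\mathbf L$ the graph Laplacian, and $H=\mathbf 1^\perp$. For an edge $e=(i,j)$ put
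$$a_e=(\chi_i-\chi_j)/\sqrt2,\qquad W_e=I-a_ea_e^\top .$$
The *schedule* $\omega=(e_0,e_1,\dots)$ consists of independent uniform edges. Write $a_t=a_{e_t}$ and $W_t=W_{e_t}$. Let $P_{s,t}$ be the restriction of $W_{t-1}\cdots W_s$ to $H$, and put $P_t=P_{0,t}$.

Each $W_t$ is an orthogonal projection, and $\mathbb EW_t=I-\mathbf L/(2m)$. Hence, for $u\in H$,
$$\mathbb E\|P_ku\|^2\le\rho^k\|u\|^2,\qquad \mathbb E\|P_k\|^2\le n\rho^k.\tag{2}$$
Every unit vector in $H$ differs by at least $n^{-3/2}$ across some edge, so $\alpha\ge n^{-3}$. We also use the standard bounds $\alpha\le m$ and $\alpha\le2d_{\min}$.

**Lyapunov Exponents.** The *decay rate* of a sequence $b_k\ge0$ is $\lim_k-\frac1k\log b_k$, with $-\log0=\infty$. We use the multiplicative ergodic theorem in the following form [15]. For products of a stationary ergodic sequence of square matrices of norm at most one, the following hold almost surely.

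- The $l$th largest singular value has a deterministic decay rate $\lambda_l\in[0,\infty]$.
- The image of every nonzero vector has one of these decay rates.
- For finite $\theta$, the vectors with rate greater than $\theta$ form a measurable subspace of codimension $\#\{l:\lambda_l\le\theta\}$.

From now on, $\lambda=\lambda_1\le\dots\le\lambda_{n-1}$ denote the exponents of $P_k$. Thus $\lambda$ is the almost sure worst-case rate of standard gossip.

**Error and Leakage.** Consider a protocol that follows the schedule and keeps estimates $x^k\in\mathbb R^n$ in memory. Define
$$\varepsilon_k^2=\sup_c\mathbb E\big[\|x^k\|^2\mid\omega\big],\qquad \mathrm{MSE}_k=\sup_c\mathbb E\|x^k\|^2,$$
where $c$ ranges over the unit ball of $H$, so that the correct answer is zero. For standard gossip, $\varepsilon_k=\|P_k\|$.

**Definition 1.** The *full observer* at time $k$ sees the memory of all nodes at time $k$ and every later message. A *link observer* sees only the messages on one fixed edge from time $k$ on. For either observer and $u\in H$, let
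$$\mu_k(u)=\sqrt{2\,\mathrm{KL}\big(\text{view under input }u\ \big\|\ \text{view under input }0\big)},$$
where both laws are conditional on $\omega$. Put
$$\mu_{k,l}=\sup_{U\subseteq H,\ \dim U=l}\ \ \inf_{u\in U,\ \|u\|=1}\mu_k(u),\qquad \mu_k=\mu_{k,1}.$$

These quantities describe an observer who knows the schedule. For a full observer who is *not* given $e_0,\dots,e_{k-1}$, let $\delta_k$ be the supremum of the total variation distance between the views under $c$ and $c+u$. Here $c\in\mathbb R^n$ is arbitrary and $u$ lies in the unit ball of $H$. Let $\delta_k^0$ be the same supremum restricted to $c=0$.

## 3 Forgetting via Controlled Noise Insertion

The method of [1] can be written as follows.

> **Algorithm 1** (Hanzely et al.)
>
> **Parameters:** $\sigma_i\ge0$ and $0\le\phi_i<1$ for each node.
>
> **Memory of node $i$:** initially $x_i=c_i$, $\xi_i=0$ and $t_i=0$.
>
> At iteration $t$, each endpoint $i$ of $e_t$:
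> 1. draws a fresh $\xi_i'\sim N(0,\sigma_i^2\phi_i^{2t_i})$;
> 2. sends $x_i-\xi_i+\xi_i'$ to the other endpoint;
> 3. replaces $x_i$ by the average of the two messages;
> 4. sets $\xi_i=\xi_i'$ and increments $t_i$.

Given $\omega$, each view is Gaussian, with mean linear in the input and covariance independent of it. Thus $\mu_k(u)$ is the supremum, over linear statistics of the view, of the absolute shift in mean divided by the standard deviation. It is a possibly infinite seminorm in $u$, and it is nonincreasing in $k$. It is also the Gaussian differential privacy parameter [16] for every pair of inputs $c,c+u$.

Call node $i$ *noisy* if $\sigma_i\phi_i>0$. We always assume that such a node exists, and define the noise exponent
$$\nu=\min_{i\text{ noisy}}\ \frac{d_i}{m}\log\frac1{\phi_i}.$$

**Theorem 2.** *For Algorithm 1 with at least one noisy node, the following hold almost surely, for the full observer and for every link observer.*

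1. *The error $\varepsilon_k$ has decay rate $\min(\lambda,\nu)$.*
2. *For each $l$, the leakage $\mu_{k,l}$ has decay rate $\max(\lambda_l-\nu,0)$.*
3. *We have $\mu_{k,l}\to0$ if and only if $\nu\le\lambda_l$.*
4. *If $\nu>\lambda$, then $\sup_k\varepsilon_k/\|P_k\|<\infty$. Otherwise $\|P_k\|/\varepsilon_k\to0$.*

In particular, for every such choice of parameters,
$$\text{decay rate of the error}+\text{decay rate of the leakage}=\lambda.$$

By parts 3 and 4, the noise costs only a bounded factor in accuracy exactly when the network fails to forget. Leakage then persists in exactly $\#\{l:\lambda_l<\nu\}$ directions. Scaling up all the $\sigma_i$ reduces this residual leakage but never removes it.

Only the slowest noise enters these rates, even if all other nodes insert none. This relies on the random schedule. In synchronous consensus on a star with equal weights and a noisy broadcasting centre, the difference between two leaves is never touched by noise.

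Could other noise do better? Call a protocol *unbiased* if $\mathbb E[x^k\mid\omega]=P_kc$ for all $c\in H$ and all $k$. This covers any perturbation of standard gossip that has mean zero given the schedule. The perturbation may be non-Gaussian, correlated between nodes, or dependent on the data. Protocols that change the mean dynamics, such as [7], are not covered.

**Theorem 3.** *Every unbiased protocol satisfies, for the full observer,*
$$\sqrt2\,\varepsilon_k\,\mu_k\ge\|P_k\|,\qquad 8\,\mathrm{MSE}_k\,\delta_k^0\ge\rho^{2k},$$
*whenever the factors on the left are finite.*

Thus the two almost sure decay rates can never add up to more than $\lambda$. When $\lambda<\infty$, Algorithm 1 attains every optimal pair $(\nu,\lambda-\nu)$ with $0<\nu\le\lambda$.

Hiding the schedule does not move the threshold either.

**Theorem 4.** *For Algorithm 1 with at least one noisy node, $\delta_k\to0$ if and only if $\nu\le\lambda$. The convergence is exponentially fast if and only if $\nu<\lambda$. If $\nu>\lambda$, then also $k\delta_k^0\to\infty$.*

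The necessity in the first two statements uses inputs of unrestricted size. The last statement rules out fast forgetting for $\nu>\lambda$ even on the unit ball. We do not determine when $\delta_k^0$ tends to zero in that regime.

For explicit bounds, call node $i$ *patient* if $\sigma_i=1$ and $\phi_i^{-2}=1+\alpha/(4d_i)$.

**Theorem 5.** *Let $\epsilon,\delta\in(0,1)$, and require both $\mathrm{MSE}_k\le\epsilon$ and $\delta_k\le\delta$. There is an absolute constant $C$ such that the following hold.*

1. *Every unbiased protocol needs $k\ge\frac{m}{2\alpha}\log\frac1{8\epsilon\delta}$.*
2. *If all nodes are patient, Algorithm 1 succeeds for $k\ge C\frac m\alpha\log\frac n{\epsilon\delta}$.*
3. *If one node is patient and the others insert no noise, Algorithm 1 succeeds for $k\ge n^C\log\frac2{\epsilon\delta}$.*

Parts 1 and 2 match up to a constant factor when $\epsilon\delta\le1/(8n)$.

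## 4 Examples

We now locate the threshold and compare it with condition (1).

**Proposition 6.**

1. *Always $\lambda\ge\alpha/(4m)$. If $n$ is not a power of two, then $\lambda\le3d_{\max}/m$.*
2. *On the triangle, $\lambda=\frac23\log2$.*
3. *On a path, $\frac\alpha{2m}\le\lambda\le-\frac1m\log(1-\frac\alpha2)$.*

So both regimes occur on every connected graph whose order is not a power of two.

On the triangle, condition (1) reads $\phi_i<1/2$ for all $i$. The network forgets exactly when some noisy node has $\phi_i\ge1/2$. Every tuning that satisfies (1) therefore leaks forever, while the boundary tuning recommended in [1] forgets at a subexponential speed.

On a path, the same boundary tuning $\phi_i^2=1-\alpha/(2d_i)$, with all nodes noisy, gives
$$\nu\le-\tfrac1m\log(1-\alpha/4)\le\frac{\alpha}{3m}<\lambda.$$
It forgets exponentially fast. It is also exponentially slower than noiseless gossip, although it meets the guarantee of [1].

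## Appendix A: Lemmas on Standard Gossip

Constants in $n^{O(1)}$ are absolute. In almost sure statements, terms $o(t)$ may depend on the graph, the parameters and the schedule.

### A.1 Observation from One Edge

Fix an edge $f$. For a word $(e_0,\dots,e_{\ell-1})$ define
$$Ou=(a_f^\top P_tu)_{t<\ell,\ e_t=f}.$$
The word *reveals at $f$* if $Ou=0$ implies $P_\ell u=0$ for all $u\in H$.

**Lemma 7.** *There is an absolute $C_0$ such that a random word of length $\ell\ge n^{C_0}$ reveals at $f$ with probability at least $1/2$. For every revealing word, $P_\ell=BO$ for some $B$ with $\|B\|\le K:=4^{n\ell}$.*

*Proof.* **Step 1: one vector.** Fix a unit vector $u\in H$ and run standard gossip from it. We show that, with probability at least $n^{-O(1)}$, the edge $f$ is sampled within $n^{O(1)}$ steps at a moment when its endpoints differ.

We use the following fact twice.

$(*)$ If edges $e,e'$ share a node and a vector $v$ differs by $\Delta$ across $e$, then $v$ or $W_ev$ differs by at least $\Delta/4$ across $e'$.

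This is trivial for $e=e'$. Otherwise, averaging $e$ changes the difference across $e'$ by $\Delta/2$.

Let $p$ be an endpoint of $f$, and put $g=\mathbf L^+\chi_p$. Every entry of $\mathbf Lg=\chi_p-\mathbf 1/n$ has absolute value at least $1/n$. So every node has an incident edge across which $g$ differs by at least $n^{-2}$.

Choose $e$ across which $u$ differs by at least $n^{-3/2}$. Choose $e'$ sharing a node with $e$ across which $g$ differs by at least $n^{-2}$. By $(*)$, averaging $e'$, possibly after $e$, changes the inner product with $g$ by at least $n^{-7/2}/8$. Hence some word of length at most two takes $u$ to a vector $u'$ with
$$|g^\top u'|\ge n^{-7/2}/16.$$
This word occurs with probability at least $m^{-2}$.

Restart time at $u'$, and let $D_t=\mathbb E[(P_tu')_p-(P_{t+1}u')_p]$. Then
$$D_t=\chi_p^\top\frac{\mathbf L}{2m}\Big(I-\frac{\mathbf L}{2m}\Big)^tu',\qquad |D_t|\le\rho^t,\qquad\sum_{t\ge0}(t+1)D_t=2m\,g^\top u'.$$
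Since $1-\rho\ge n^{-5}$, the terms beyond some $T=n^{O(1)}$ contribute at most half the absolute value of this sum. Therefore $|D_t|\ge n^{-O(1)}$ for some $t\le T$.

A coordinate changes by at most one in a step. So, with probability at least $n^{-O(1)}$, the vector $P_tu'$ differs across some edge at $p$. By $(*)$, with conditional probability at least $m^{-2}$, one of the next two steps samples $f$ while its endpoints differ.

**Step 2: all vectors.** Let $U_t$ be the image under $P_t$ of the vectors whose observations before time $t$ all vanish. Then $U_{t+1}=W_t(U_t\cap a_f^\perp)$ if $e_t=f$, and $U_{t+1}=W_tU_t$ otherwise. In particular, $\dim U_t$ never increases.

If $U_t\ne\{0\}$, apply Step 1 to a unit vector in $U_t$, conditionally on the past. At its first nonzero observation, the dimension drops. Each drop therefore takes expected time $n^{O(1)}$, and at most $n-1$ drops are needed. Markov's inequality proves the first claim.

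**Step 3: the norm.** Extend $O$ to $\mathbb R^n$ by $O\mathbf 1=0$. The matrix $2^\ell\sqrt2\,O$ has integer entries, rank less than $n$, and norm at most $2^\ell\sqrt{2\ell}\le4^\ell$. The product of its nonzero squared singular values is a positive integer. Hence $\|O^+\|\le4^{n\ell}$, and we take $B=P_\ell O^+$. ∎

From now on, fix $\ell=n^{O(1)}$ as in Lemma 7. Take it large enough that $\ell$ random edges also touch every node with probability at least $1/2$.

### A.2 Slowly Decaying Directions

**Lemma 8.** *Let $X_{s,t}\in[0,1]$ be a function of $t-s$ and $(e_s,e_{s+1},\dots)$. Suppose that $X_{s,t}\le X_{s,r}X_{r,t}$ for $s\le r\le t$, and that $X_{0,t}$ almost surely has decay rate at least $\lambda'$. For each $0\le\theta<\lambda'$, almost surely*
$$X_{s,t}\le e^{-\theta(t-s)+o(t)}\quad\text{uniformly in }0\le s\le t.$$

*Proof.* By Fatou's lemma and truncation, we can choose $b$ and $M$ so that $Y_j=\max(\log X_{jb,(j+1)b},-M)$ has mean at most $-\theta b$. Birkhoff's theorem gives $\sum_{j<J}Y_j=J\,\mathbb EY_0+o(J)$. Subtracting two such sums gives
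$$\sum_{I\le j<J}Y_j\le-\theta b(J-I)+o(J)$$
uniformly in $I\le J$. Apply this to the full blocks inside $[s,t]$. ∎

Suppose that $\lambda_l<\infty$, and let $\lambda'$ be the next larger exponent, or $\infty$ if there is none. Let $F_t$ consist of those $u\in H$ for which $\|P_{t,k}u\|$ has decay rate greater than $\lambda_l$. Let $S_t$ be its orthogonal complement in $H$, and let $\pi_t$ project orthogonally onto $S_t$. The dimension of $S_t$ is constant and at least $l$.

We have $u\in F_s$ if and only if $P_{s,t}u\in F_t$. Thus Lemma 8 gives, for $0\le\theta<\lambda'$,
$$\big\|P_{s,t}|_{F_s}\big\|\le e^{-\theta(t-s)+o(t)}.\tag{3}$$

**Lemma 9.** *Almost surely there are linear maps $R_t:H\to S_0$ with kernel $F_t$ such that*
$$R_0=\pi_0,\qquad R_tP_{s,t}=R_s,\qquad\|R_t\|\le e^{\lambda_lt+o(t)}.$$

*Proof.* The maps $Q_{s,t}=\pi_tP_{s,t}|_{S_s}$ are bijections from $S_s$ to $S_t$, and $\pi_tP_{s,t}=Q_{s,t}\pi_s$. Set $R_t=Q_{0,t}^{-1}\pi_t$. Only the norm bound remains to be proved.

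Apply the multiplicative ergodic theorem to $Q$, written in stationary orthonormal bases. If the bound fails, there are a nonzero $u\in S_0$ and $\theta\in(\lambda_l,\lambda')$ such that $p_t=Q_{0,t}u$ has decay rate greater than $\theta$.

Write $P_tu=p_t+q_t$ with $q_t\in F_t$. Then $q_0=0$ and
$$q_{t+1}=W_tq_t+(I-\pi_{t+1})W_tp_t.$$
By (3),
$$\|q_k\|\le\sum_{t<k}\big\|P_{t+1,k}|_{F_{t+1}}\big\|\,\|p_t\|\le e^{-\theta k+o(k)}.$$
Thus $P_ku$ has decay rate at least $\theta$, which contradicts $u\notin F_0$. ∎

## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 3

Let $p,q$ be densities, with respect to a common measure, of $x^k$ given $\omega$ under a unit input $u\in H$ and under input $0$. Put $h^2=\int(\sqrt p-\sqrt q)^2$. By Cauchy–Schwarz,
$$\|P_ku\|=\Big\|\int x\,(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)\Big\|\le2\varepsilon_kh.$$
Since $x^k$ is part of the view, $h^2\le\mathrm{KL}(p\|q)\le\mu_k^2/2$. This proves the first inequality.

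For the second, use unconditional laws and take $\mathbf Lu=\alpha u$. The means then differ by $\rho^ku$, and $h^2\le2\delta_k^0$. ∎

### B.2 Hiding an Input in the Noise of One Node

In Algorithm 1, let $t_i(k)$ be the counter of node $i$ before iteration $k$, and set $z^k=x^k-\xi^k-\bar c\mathbf 1\in H$. If $e_t=(i,j)$, then
$$z^{t+1}=W_tz^t+\eta_ta_t,\qquad\eta_t=(\xi_j'-\xi_i')/\sqrt2.\tag{4}$$
The difference of the two messages, divided by $\sqrt2$, is
$$y_t=a_t^\top z^t-\eta_t.\tag{5}$$
Given $\omega$, the $\eta_t$ are independent centred Gaussians. Denote their standard deviations by $s_t$.

Let $o$ be a node that attains the minimum defining $\nu$. Since $t_i(k)/k\to d_i/m$, almost surely
$$\phi_o^{t_o(k)}=e^{-\nu k+o(k)},\qquad s_k+\mathbb E\big[\|\xi^k\|^2\mid\omega\big]^{1/2}\le e^{-\nu k+o(k)}.\tag{6}$$
Put $\tilde P_{s,t}=\phi_o^{-(t_o(t)-t_o(s))}P_{s,t}$ and $\tilde P_t=\tilde P_{0,t}$. The $l$th singular value of $\tilde P_t$ has decay rate $\lambda_l-\nu$.

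A *control for $u$ at time $s$* is a real sequence $(h_t)_{t\ge s}$, vanishing unless $o\in e_t$, for which the recursion
$$u_s=u,\qquad u_{t+1}=W_tu_t+\phi_o^{t_o(t)-t_o(s)}h_ta_t$$
has $u_t=0$ and $h_t=0$ from some finite time $T$ on. We say that the control *ends by $T$*.

Fix an edge $f_o$ at $o$. Call $\tau$ an *erasing time* if the reversed word $(e_{\tau+\ell-1},\dots,e_\tau)$ reveals at $f_o$ and every node is sampled in $[\tau+\ell,\tau+2\ell)$. This has probability at least $1/4$, independently for times spaced $2\ell$ apart.

**Lemma 10.** *The following hold for either observer.*

1. *If a control $h$ for $u$ at time $0$ ends by $T$, and every node is sampled in $[T,k)$, then $\mu_k(u)\le\sqrt2\|h\|/\sigma_o$.*
2. *If $\tau$ is an erasing time and $k\ge\tau+2\ell$, then $\mu_k(u)\le K'\|\tilde P_\tau u\|$, where $K'=\sqrt2K\phi_o^{-\ell}/\sigma_o$.*

*Proof.* For part 1, shift the noise drawn by $o$ at step $t$ by $\pm\sqrt2h_t/\sigma_o$ standard deviations. Choose the sign so that $\eta_t$ increases by $\phi_o^{t_o(t)}h_t$. By (4), input $u$ with shifted noise produces the same $z^T$ as input $0$ with unshifted noise. The shift has KL divergence $\|h\|^2/\sigma_o^2$. The view at time $k$ is a function of $z^T$ and the noise drawn from time $T$ on, so data processing proves the claim.

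For part 2, apply Lemma 7 to the reversed word and transpose. As every $W_t$ is symmetric, for all $v\in H$ we obtain
$$P_{\tau,\tau+\ell}\,v=\sum_{\tau\le t<\tau+\ell,\ e_t=f_o}(B^\top v)_t\,P_{t+1,\tau+\ell}\,a_t.$$
Take $v=P_\tau u$. Set $h_t=-\phi_o^{-t_o(t)}(B^\top v)_t$ at these times and $h_t=0$ elsewhere. This control ends by $\tau+\ell$ and has norm at most $K\phi_o^{-\ell}\|\tilde P_\tau u\|$. Now apply part 1. ∎

### B.3 Proof of Theorem 2

**The error.** By (4) and (6),
$$\varepsilon_k\le\|P_k\|+\sum_{t<k}s_t\|P_{t+1,k}\|+e^{-\nu k+o(k)}.\tag{7}$$
Lemma 8 applied to $\|P_{s,t}\|$ gives $\varepsilon_k\le e^{-\min(\theta,\nu)k+o(k)}$ for every $0\le\theta<\lambda$.

Conversely, $\varepsilon_k\ge\|P_k\|$. Once $o$ has been sampled, $x_o^k$ contains half of its latest noise as an independent summand. So $\varepsilon_k\ge\frac12\sigma_o\phi_o^{t_o(k)}$. This proves part 1.

**Upper bound on the leakage.** By the law of large numbers, for large $k$ there is an erasing time $\tau\le k-2\ell$ with $\tau=k-o(k)$. By Lemma 10 and the min-max principle, $\mu_{k,l}$ is at most $K'$ times the $l$th singular value of $\tilde P_\tau$. It is also eventually finite and nonincreasing. Hence
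$$\liminf_k-\tfrac1k\log\mu_{k,l}\ge\max(\lambda_l-\nu,0).$$

**Lower bound on the leakage.** It suffices to consider $\lambda_l<\infty$ and a link observer on an edge $f$. Let $\tau\ge k$ be the first time at which a word of length $\ell$ revealing at $f$ begins. Again $\tau=k+o(k)$.

By (4) and (5), the observations on $f$ during this word form a vector $y=Oz^\tau+\zeta$. Here $\zeta$ is linear in the noise, and
$$\|\zeta\|\le\sqrt\ell\sum_{\tau\le t<\tau+\ell}|\eta_t|.$$
Take $B$ from Lemma 7 and $R_t$ from Lemma 9. On input $u\in H$, the observer can compute
$$R_{\tau+\ell}By=\pi_0u+\sum_{t<\tau}\eta_tR_{t+1}a_t+R_{\tau+\ell}B\zeta.$$
This statistic has mean $\pi_0u$. Its root mean square deviation is at most
$$V_k=\sum_{t<\tau}s_t\|R_{t+1}\|+K\sqrt\ell\,\|R_{\tau+\ell}\|\sum_{\tau\le t<\tau+\ell}s_t.$$
Taking its inner product with a unit vector $u\in S_0$ gives $\mu_k(u)\ge1/V_k$. Since $\dim S_0\ge l$, we get $\mu_{k,l}\ge1/V_k$.

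By (6) and Lemma 9, $V_k$ is bounded if $\lambda_l<\nu$. Otherwise $V_k\le e^{(\lambda_l-\nu)k+o(k)}$. This proves part 2, and part 3 except when $\lambda_l=\nu$.

**The critical case.** Let $N_s(u)$ be the infimum of $\|h\|$ over controls for $u$ at time $s$. The construction in Lemma 10 shows that it is finite almost surely. The $N_s$ form a stationary ergodic sequence of seminorms on $H$.

The number $N_t(\tilde P_{s,t}u)$ is the same infimum as $N_s(u)$, restricted to controls that vanish before $t$. It is therefore nondecreasing in $t$, and
$$N_s(u)\le N_t(\tilde P_{s,t}u).\tag{8}$$
We claim that
$$N_0(u)>0\quad\Longrightarrow\quad N_t(\tilde P_tu)\to\infty.\tag{9}$$
Otherwise $u$ has infinitely many controls with bounded norms and disjoint supports. The average of $J$ of them is a control of norm $O(J^{-1/2})$, which forces $N_0(u)=0$.

By (8), the codimension of $\ker N_s$ is nondecreasing in $s$. Stationarity and ergodicity make it a constant $r$. It follows that $N_0$ and $N_t\circ\tilde P_t$ have the same kernel. We next show that $\lambda_r<\nu$ if $r\ge1$.

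Define
$$G_{s,t}=\inf\{N_t(\tilde P_{s,t}u):N_s(u)=1\}\ge1.$$
These numbers are supermultiplicative. The monotone convergence in (9) is uniform on the compact unit sphere of $H/\ker N_0$, by Dini's theorem. So $G_{0,t}\to\infty$, and we can choose $b$ with $\mathbb P(G_{0,b}\ge2)>0$. By Birkhoff's theorem, there is $\kappa>0$ such that $G_{0,jb}\ge e^{\kappa j}$ for all large $j$.

By recurrence, there is $M<\infty$ such that $N_{jb}\le M\|\cdot\|$ for infinitely many $j$. For all large such $j$,
$$\|\tilde P_{jb}u\|\ge M^{-1}e^{\kappa j}N_0(u)\qquad(u\in H).$$
The $r$th singular value of $\tilde P_t$ thus grows exponentially along a subsequence. Hence $\lambda_r<\nu$.

If $\lambda_l\ge\nu$, we conclude that $l>r$, so every $l$-dimensional subspace meets $\ker N_0$ nontrivially. By Lemma 10, $\mu_k(u)\to0$ for every $u\in\ker N_0$. Since these are seminorms on a finite-dimensional space, the convergence is uniform on its unit sphere. Thus $\mu_{k,l}\to0$, which completes part 3.

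**The cost of the noise.** If $\nu\le\lambda$, then $\|P_k\|/\varepsilon_k\le\sqrt2\mu_k\to0$, by Theorem 3 and part 3 for the full observer.

Suppose that $\nu>\lambda$, and use Lemma 9 with $l=1$. For $u\in H$, we have $u-P_tR_tu\in\ker R_t=F_t$. Also $\|P_t\|\|R_t\|\le e^{o(t)}$. Choose $\lambda<\theta<\min(\nu,\lambda')$. Then (3) gives, uniformly in $t\le k$,
$$\|P_{t,k}\|\le\|P_k\|\|R_t\|+e^{-\theta(k-t)+o(k)}.$$
Substituting into (7),
$$\varepsilon_k\le\|P_k\|\Big(1+\sum_{t\ge0}s_t\|R_{t+1}\|\Big)+e^{-\theta k+o(k)}.$$
The series converges, and the last term is $o(\|P_k\|)$. This proves part 4. ∎

### B.4 Proof of Theorem 4

**Upper bounds.** Revealing the schedule and applying Pinsker's inequality gives, for the full observer,
$$\delta_k\le\mathbb E\min(1,\mu_k).\tag{10}$$
By Theorem 2 and dominated convergence, $\delta_k\to0$ if $\nu\le\lambda$.

The interval $[k/2,k)$ contains $\lfloor k/(4\ell)\rfloor$ disjoint blocks of length $2\ell$. So Lemma 10 gives, for every $q\in(0,1]$,
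$$\delta_k\le(3/4)^{\lfloor k/(4\ell)\rfloor}+(K')^q\sum_{t\ge k/2}\mathbb E\|\tilde P_t\|^q.\tag{11}$$
If $\nu<\lambda$, Fatou's lemma gives $b$ with $\mathbb E\log\|\tilde P_b\|<0$. Since $\tilde P_b$ takes finitely many values, $\mathbb E\|\tilde P_b\|^q<1$ for small $q>0$. Independence and submultiplicativity now show that (11) decays exponentially.

**Lower bound for unrestricted inputs.** Fix $k$. Choose $c_0\in H$ on which the finitely many possible matrices $P_k$ take distinct values. Compare inputs $Mc_0$ and $Mc_0+u$, where $u\in H$ is a unit vector. As $M\to\infty$, the observer can identify $P_k$ from $x^k/M$ with probability tending to one under both inputs.

It can then test whether
$$\langle P_ku,\ x^k-MP_kc_0\rangle>0.$$
Given $\omega$, this statistic is Gaussian, with standard deviation at most $\varepsilon_k\|P_ku\|$. Its mean is $0$ under the first input and $\|P_ku\|^2$ under the second.

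The standard normal distribution function satisfies $\Phi(x)-\frac12\ge x/3$ on $[0,1]$. Letting $M\to\infty$ and averaging over an orthonormal basis of $H$, we obtain
$$\delta_k\ge\frac1{3n}\,\mathbb E\frac{\|P_k\|}{\varepsilon_k}.$$
If $\nu>\lambda$, the right side is bounded away from zero by Theorem 2(4). If $\nu=\lambda$, the ratio has decay rate zero almost surely, so its expectation cannot decay exponentially.

**Lower bound on the unit ball.** Let $\nu>\lambda$. For $w>0$, consider the test function $\psi_w(x)=\exp(-\|x\|^2/(2w^2))$. If $x\sim N(v,\Sigma)$, then
$$\mathbb E\psi_w(x)=\det(I+\Sigma/w^2)^{-1/2}\exp\big(-\tfrac12v^\top(w^2I+\Sigma)^{-1}v\big).$$
For a unit $u\in H$, let $\Delta_w(u)$ be $\mathbb E[\psi_w(x^k)\mid\omega]$ under input $0$ minus the same quantity under input $u$. Then $\mathbb E\Delta_w(u)\le\delta_k^0$, and the formula shows that $\Delta_w(u)\ge0$. If $\varepsilon_k\le w<2\varepsilon_k$, it also gives
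$$\Delta_w(u)\ge2^{-n/2}\frac{\|P_ku\|^2}{20\,\varepsilon_k^2}.$$

By Theorem 2(1), there is a deterministic set $\mathcal W_k$ of $o(k)$ powers of two that meets $[\varepsilon_k,2\varepsilon_k)$ with probability tending to one. Sum over $w\in\mathcal W_k$ and over an orthonormal basis of $H$. Theorem 2(4) yields $\liminf_k|\mathcal W_k|\,\delta_k^0>0$. Hence $k\delta_k^0\to\infty$. ∎

### B.5 Proof of Theorem 5

Part 1 follows from Theorem 3, since $\delta_k^0\le\delta_k$ and $\log(1/\rho)\le\alpha/m$.

**Accuracy in parts 2 and 3.** Put $\beta=1-\alpha/(6m)$. A patient node has $\phi_i^{-2}\le3/2$, and its binomial counter satisfies
$$\mathbb E\phi_i^{2t_i(t)}\le\beta^t,\qquad\mathbb E\phi_i^{-2t_i(t)}=\Big(1+\frac\alpha{4m}\Big)^t.\tag{12}$$
By (4), $\mathbb E\|z^{t+1}\|^2\le\rho\,\mathbb E\|z^t\|^2+\beta^t$. For inputs in the unit ball of $H$, this gives $\mathbb E\|z^k\|^2\le(1+3m/\alpha)\beta^k$. Also $\mathbb E\|\xi^k\|^2\le\frac32n\beta^k$. Hence $\mathrm{MSE}_k\le n^{O(1)}\beta^k$, which suffices in both parts.

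**Leakage in part 2.** Let $T=\lfloor k/2\rfloor$. Since $a_ta_t^\top=I-W_tW_t^\top$, on $H$ we have the telescoping identity
$$\sum_{t<T}P_{t+1,T}\,a_ta_t^\top P_{t+1,T}^\top=I-P_TP_T^\top.$$
Outside an event of probability at most $3n\rho^T$, we have $\|P_T\|^2\le1/2$ and every node is sampled in $[T,k)$. In that case the conditional covariance of $z^T$ on $H$ is at least $\frac12\min_i\phi_i^{2t_i(T)}I$. The view is a function of $z^T$ and fresh noise, so
$$\mu_k^2\le2\|P_T\|^2\sum_i\phi_i^{-2t_i(T)}.$$
By (2), (10), (12) and Cauchy–Schwarz,
$$\delta_k\le3n\rho^T+\sqrt2\,n\,e^{-\alpha T/(8m)}.$$

**Leakage in part 3.** The same estimates give $\mathbb E\|\tilde P_t\|\le\sqrt n\,e^{-\alpha t/(8m)}$. Apply (11) with $q=1$. The claim follows because $\ell$, $\log K'$ and $m/\alpha$ are all at most $n^{O(1)}$. ∎

### B.6 Proof of Proposition 6

**Part 1.** By (2), Markov's inequality and Borel–Cantelli, $\lambda\ge\frac12\log(1/\rho)\ge\alpha/(4m)$.

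For the upper bound, we quantify the dyadic obstruction to finite-time consensus from [17]. Start with heights $b_i=0$. When $(i,j)$ is sampled, replace both heights by $\max(b_i,b_j)+1$. Row $i$ of $W_{k-1}\cdots W_0$ then has entries in $2^{-b_i}\mathbb Z$. If $n$ is not a power of two, these entries differ from $1/n$ by at least $2^{-b_i}/n$.

Hence $\|P_k\|\ge1/(nZ_k)$, where $Z_k=\sum_i2^{b_i}$. Sampling $(i,j)$ increases $Z_k$ by at most $3(2^{b_i}+2^{b_j})$. So $\mathbb EZ_k\le n(1+3d_{\max}/m)^k$, and Borel–Cantelli gives the bound.

**Part 2.** On the plane $H$, the three maps $W_e$ project onto lines at mutual angles $\pi/3$. Thus $\|P_k\|=2^{-J}$, where $J$ counts the times $0<t<k$ with $e_t\ne e_{t-1}$. Almost surely $J/k\to2/3$.

**Part 3.** Here $\alpha=2-2\cos(\pi/n)\le1$. Averaging edge $(j,j+1)$ sets the increment $\Delta_j=u_{j+1}-u_j$ to zero and adds $\Delta_j/2$ to each adjacent increment. The increments therefore evolve by nonnegative matrices.

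Start from a strictly increasing $u\in H$, and let $M_k=\sum_j\sin(\pi j/n)\Delta_j$ at time $k$. The increments of any unit vector are dominated in absolute value by a fixed multiple of those of $u$. So $M_k$ is within constant factors of $\|P_k\|$.

Sampling edge $j$ multiplies $M_k$ by $1-p_j\alpha/2$, where the weights $p_j=\sin(\pi j/n)\Delta_j/M_k$ are nonnegative and sum to one. By convexity,
$$\frac\alpha{2m}\le-\frac1m\sum_j\log\Big(1-\frac{p_j\alpha}2\Big)\le-\frac1m\log\Big(1-\frac\alpha2\Big).$$
The middle expression is the conditional expected decrease of $\log M_k$. The increments of $\log M_k$ are bounded, so the martingale law of large numbers completes the proof. ∎
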